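# Self-Supervised Disentanglement of Dependent Scalar Styles: A Sharp Spectral Condition for Analytic Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

Eastwood et al. (2023) disentangle scalar style variables using views that share augmentation parameters, assuming that content and the augmented styles are independent. They suggest that identification is infeasible when style depends on content and augmentations are imperfect interventions. We give a spectral condition under which this case is identifiable, even without shared parameters. Suppose that the styles are scalar and that the latent density is bounded above and below, locally in the content, relative to a product measure. Suppose also that each augmentation kernel is real analytic and has low-rank approximation errors that decay faster than exponentially. Then, for every smooth invertible mixing function, the law of ordinary positive pairs identifies the content and every style *if and only if at most one augmentation is a perfect intervention*. The result requires no genericity. It covers every augmentation with bounded output followed by an arbitrarily small Gaussian jitter of the style. The decay condition is sharp: at every exponential rate there is a model in which two styles mix, and another in which content leaks into style. The proof rests on a unique factorization theorem for positive-pair kernels.

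## 1 Introduction

Self-supervised learning (SSL) with data augmentations trains an encoder on *positive pairs*: two independently augmented views of one observation (Chen et al., 2020). Such pairs identify the **content**, the latent variables that no augmentation changes (von Kügelgen et al., 2021). The remaining **style** variables can matter just as much downstream. Eastwood et al. (2023) therefore proposed to keep each style in its own embedding space, and proved that this can be done by sharing augmentation parameters between views.

Their guarantee needs the content and all augmented styles to be jointly independent. They single out content-dependent style under imperfect interventions as arguably the most realistic setting, and write that identification there "seems infeasible".

> **Example 1.1 (Brightness and zoom).** Night scenes are darker than day scenes, and birds fill less of the frame than buses. Jittering log-brightness and log-scale leaves both attributes dependent on the content and on each other. A learner cannot use independence to prefer "brightness" over "brightness relative to this kind of scene", or over a mixture of brightness and zoom.

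We replace independence by a property of the augmentations. Let $\delta_N$ be the error of the best rank-$N$ approximation to an augmentation kernel. For analytic kernels and scalar styles, we show that both ambiguities in Example 1.1 force $\delta_N\ge e^{-CN}$, unless two augmentations erase their styles completely. **Faster decay therefore rules them out, for all admissible latent distributions at once.**

**Structure and contributions.** Section 2 recalls the result of Eastwood et al., and Section 3 sets out our model and loss. Section 4 proves identifiability. Section 5 gives examples and counterexamples, and Section 6 discusses related work. All results concern population distributions, smooth invertible mixing, and latent densities comparable to a product measure. Our contributions are:

- **Identifiability:** For scalar styles and analytic augmentations with $\liminf_N\delta_N^{1/N}=0$, ordinary pairs identify the content and each style exactly when at most one augmentation is perfect (Thm. 4.7). Competing models need not be scalar, analytic or rapidly decaying.
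- **Sharpness:** No bound $\delta_N\le\theta^N$ with $\theta>0$ can replace this condition (Prop. 5.2).
- **Objective:** In the identifiable case, an invariance–entropy loss over invertible encoders is globally minimized only by disentangled ones, provided the views have finite mutual information given the content (Cor. 4.8).
- **Scope:** The theorem covers arbitrary bounded augmentations followed by Gaussian jitter (Prop. 5.1). A companion result covers narrow uniform jitter on a bounded range (Thm. 5.3).

## 2 Background: Using *structured* pairs to disentangle independent styles

In the model of Eastwood et al., an observation is $x=f(c,s_1,\dots,s_M)$. The $m$th augmentation replaces $s_m$ by a random $\tilde s_m$ whose law depends only on $s_m$. It is a *perfect* intervention if this law does not depend on $s_m$ at all.

Their learner sees $M+1$ pair distributions: ordinary pairs, and for each $m$ pairs that share $\tilde s_m$. It aligns one embedding on each distribution and maximizes the joint entropy of all embeddings. Alignment makes the $m$th embedding a function of $(c,\tilde s_m)$, and maximum entropy makes it independent of $c$. If $\tilde s_m$ is scalar and itself independent of $c$, a lemma of Brehmer et al. (2022) removes the functional dependence on $c$.

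With dependent latents this route is closed, because the desired embedding is no longer independent of the content. With ordinary pairs, there is also no sharing pattern to tell the styles apart.

## 3 Framework: Using *ordinary* pairs to disentangle dependent styles

### 3.1 Views

We write $y_m$ for the augmented style $\tilde s_m$. The content lies in a connected open set $\mathcal C\subseteq\mathbb R^{d_0}$, which is a point if $d_0=0$. Each $y_m$ lies in a connected open set $Y_m\subseteq\mathbb R^{d_m}$ with $d_m\ge1$, and $Y=\prod_mY_m$. Given $(c,s)$, a positive pair is generated by

$$
y_m,\,y_m'\sim k_m(\cdot\mid s_m)\ \text{ independently},\qquad \tilde x=f(c,y),\qquad \tilde x'=f(c,y'),
$$

where the $k_m$ are conditional densities. Only the law of $(\tilde x,\tilde x')$ is observed. A **model** is such a process satisfying the following two assumptions.

- **(A1)** $f$ is a $C^\infty$ diffeomorphism from $\mathcal C\times Y$ onto the data manifold $\mathcal X$.
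- **(A2)** There is a product probability measure $\mu=\bigotimes_m\mu_m$ such that $(c,s)$ has a density $p$ with respect to $dc\,\mu(ds)$. Both $p$ and $1/p$ are bounded when $c$ is confined to a compact set. Each *feature map* $\kappa_m(y)=k_m(y\mid\cdot)\in L^2(\mu_m)$ is continuous and nowhere zero.

The density condition holds, for example, for any positive continuous density when the styles range over a compact box. It permits any causal graph among the latents, as well as hidden confounding.

We call $(\mu_m,k_m)$ an **augmentation**. It is **perfect** if $k_m(\cdot\mid s)$ is the same for $\mu_m$-almost every $s$. Since each $k_m(\cdot\mid s)$ integrates to one, this holds exactly when the values of $\kappa_m$ span a line. The operator and approximation errors of an augmentation are

$$
K_m:L^2(\mu_m)\to L^1(Y_m),\quad K_mh=\langle\kappa_m(\cdot),h\rangle,\qquad
\delta_N(k_m)=\inf_{\operatorname{rank}F\le N}\|K_m-F\|.
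$$

Note that $\|K_m\|\le1$ and that $q_m=K_m1$ is a positive probability density. Two further assumptions concern the **true** model only.

- **(A3)** $d_m=1$ and $\kappa_m$ is real analytic, for every $m$.
- **(A4)** $\liminf_{N\to\infty}\delta_N(k_m)^{1/N}=0$, for every $m$.

Suppose the normalized augmentation graph of $(\mu_m,k_m)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ (HaoChen et al., 2021). These are the squared singular values of $h\mapsto K_mh/q_m\in L^2(q_m)$, so $\delta_N\le\sqrt{\lambda_{N+1}}$. Thus (A4) holds if this spectrum decays faster than exponentially.

### 3.2 Embedding spaces

Every model provides an encoder $f^{-1}$ with one content space and $M$ style spaces. Several styles can always be merged into one vector-valued style. We ask that this be the only ambiguity beyond reparametrization.

**Definition 3.1.** A model is **identifiable** if the following holds for every model on $\mathcal X$ with the same pair law, mixing function $\hat f$, and any number $\hat M$ of styles. There are a partition $I_1,\dots,I_{\hat M}$ of $\{1,\dots,M\}$ and diffeomorphisms $\psi_j$ such that

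$$
\hat f^{-1}\circ f(c,y)=\big(\psi_0(c),\ \psi_1(y_{I_1}),\dots,\psi_{\hat M}(y_{I_{\hat M}})\big).
$$

In that case $M$ is the largest number of styles compatible with the data. Any model attaining it recovers each style up to permutation and an invertible map that does not depend on content.

### 3.3 Loss

Consider diffeomorphic encoders $\phi=(\phi_0,\phi_{1:M}):\mathcal X\to\hat{\mathcal C}\times\prod_m\hat Y_m$, with open intervals $\hat Y_m$, such that $\phi_0(\tilde x)=\phi_0(\tilde x')$ almost surely. A *head* consists of augmentations $(\hat\mu_m,\hat k_m)$ and a conditional density $\hat p(s\mid\hat c)$ obeying the conditions in (A2). It scores a pair of style embeddings by

$$
\hat B(y,y'\mid\hat c)=\int\hat p(s\mid\hat c)\prod_m\hat k_m(y_m\mid s_m)\,\hat k_m(y_m'\mid s_m)\ \hat\mu(ds).
$$

Over encoders and heads, we minimize

$$
\mathcal L=\underbrace{-\,\mathbb E\log\hat B\big(\phi_{1:M}(\tilde x),\phi_{1:M}(\tilde x')\mid\phi_0(\tilde x)\big)}_{\text{learned invariance}}\ \underbrace{-\ 2H\big(\phi_{1:M}(\tilde x)\mid\phi_0(\tilde x)\big)}_{\text{entropy}}.\tag{3.1}
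$$

We read (3.1) as the expectation of a single log-ratio, with one entropy term for each view. The head factorizes the augmentations and allows the latents to be dependent.

## 4 Identifiability Analysis

### 4.1 Comparing pair kernels

The **pair kernel** of an augmentation is $R_m(y,y')=\langle\kappa_m(y),\kappa_m(y')\rangle$. A product of augmentations has feature map $\kappa=\bigotimes_m\kappa_m$ and pair kernel $R=\bigotimes_mR_m$.

Write $R\approx\bar R$ if, for some $C$, both $CR-\bar R$ and $C\bar R-R$ are positive semidefinite and pointwise nonnegative. This relation is preserved by tensor products, by freezing variables at a common value in both arguments, and by integrating variables out of both arguments.

For a diffeomorphism $\Gamma:Y\to\bar Y$ with $J=|\det D\Gamma|$, set

$$
\Gamma^*\bar R(x,x')=J(x)J(x')\,\bar R(\Gamma x,\Gamma x').
$$

We call $\Gamma$ an **equivalence** from $R$ to $\bar R$ if $\Gamma^*\bar R\approx R$. Inverses and compositions of equivalences are equivalences. The semidefinite inequalities say that the rule

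$$
T\kappa(x)=J(x)\,\bar\kappa(\Gamma x)\tag{4.1}
$$

extends to a bounded invertible operator $T$ between the closed spans of the two feature maps.

A map between products of intervals is **elementwise** if it acts on each coordinate separately, up to a permutation.

### 4.2 Separating style from content

A scalar augmentation is **rigid** if its only increasing self-equivalence is the identity.

**Lemma 4.1.** *A scalar augmentation satisfying (A4) is rigid.*

*Proof.* Suppose $\gamma\ne\mathrm{id}$ is an increasing self-equivalence. Let $I$ be a component of $\{y:\gamma(y)\ne y\}$. Then $\gamma(I)=I$, and orbits in $I$ tend monotonically to an endpoint. Put $\eta=\int_Iq>0$, and choose a compact interval $I_0\subset I$ with $\int_{I_0}q\ge3\eta/4$. After replacing $\gamma$ by a power, the intervals $I_j=\gamma^{-j}(I_0)$ are pairwise disjoint.

Extend $T$ by zero to $L^2(\mu)$, and put $h_j=(T^*)^j1$ and $C=\max(1,\|T\|)$. By (4.1),

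$$
Kh_j=(\gamma^j)'\,(q\circ\gamma^j),\qquad\|h_j\|\le C^j.
$$

The density $Kh_j$ has mass at least $3\eta/4$ on $I_j$ and at most $\eta/4$ on $I\setminus I_j$. Integrating over the intervals $I_j$ shows that $h=\sum_{j=0}^Nb_jh_j$ satisfies

$$
\|Kh\|_1\ge\frac\eta2\sum_j|b_j|,\qquad\|h\|\le C^N\sum_j|b_j|.
$$

Any operator of rank at most $N$ annihilates such an $h$ with $b\ne0$. Hence $\delta_N\ge(\eta/2)C^{-N}$ for all $N$, contradicting (A4). ∎

**Lemma 4.2.** *Let $G^\theta$ be a smooth family of elementwise self-equivalences of a product of rigid augmentations, with $\theta$ in a connected set. If one member is the identity, then all are.*

*Proof.* The matrices $DG^\theta(x)$ have exactly one nonzero entry in each row and column. They vary continuously and include the identity, so they are all positive diagonal. Freezing all variables but one shows that each component of $G^\theta$ is an increasing self-equivalence of its factor. ∎

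### 4.3 Separating styles from each other

In this subsection, $R$ and $\bar R$ are products of $d$ augmentations satisfying (A3), and $\Gamma$ is an equivalence from $R$ to $\bar R$.

**Lemma 4.3.** *If the $i$th factor of $\bar R$ is imperfect, then $\Gamma_i$ is real analytic. Moreover, $\Gamma_i$ does not depend on the variables of the perfect factors of $R$.*

*Proof.* Choose $h$ such that the analytic function $\chi=\bar K_ih/\bar q_i$ is nonconstant. Regard $h$ as a function of the $i$th latent variable. Then (4.1) gives

$$
\chi(\Gamma_i(x))=\frac{\langle T\kappa(x),h\rangle}{\langle T\kappa(x),1\rangle}.
$$

A perfect factor contributes only a scalar to $\kappa(x)$, which cancels. Since $\chi$ has discrete level sets, the second claim follows.

The right side is analytic. Locally $\chi=\text{const}\pm\zeta^k$ for an analytic coordinate $\zeta$ and some $k\ge1$. Thus $w=\zeta\circ\Gamma_i$ is smooth and $w^k$ is analytic. On a line with parameter $t$, near $t=0$, either $w$ vanishes identically or $w=t^nw_1$ with $w_1$ smooth and nonvanishing. In the second case $w_1^k$ is analytic, and hence so is $w_1$. So $\Gamma_i$ is analytic on lines. A $C^\infty$ function on an open set that is analytic on every line is analytic (Bochnak, 1970; Siciak, 1970). ∎

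We next define local quantities on which $\Gamma$ acts only through its Jacobian. Let $W_n(x)$ be the span of the partial derivatives of $\kappa$ at $x$ of order less than $n$, with $W_0=\{0\}$. Put

$$
a_n(x;v)=\frac{\operatorname{dist}\big(\partial_v^n\kappa(x)/n!,\ W_n(x)\big)^2}{\|\kappa(x)\|^2},\qquad
\Phi(x;v)=\log\sum_{n\ge0}a_n(x;v)\in[0,\infty].
$$

Here $a_0=1$. For the $j$th factor alone, these quantities have the form $a_{j,n}(x_j)\,t^{2n}$ and $\Phi_j(x_j;t)$.

By analyticity, $\Phi_j$ is finite for small $t$. If the factor is imperfect, then $\Phi_j$ is unbounded in $t$ at every $x_j$. Otherwise all derivatives of $\kappa_j$ at $x_j$ would be multiples of $\kappa_j(x_j)$, and the values of $\kappa_j$ would span a line.

**Lemma 4.4.** *With $\Lambda=(\|T\|\|T^{-1}\|)^2$, for all $n$, $x$ and $v$,*

$$
\Lambda^{-1}a_n(x;v)\le\bar a_n\big(\Gamma x;D\Gamma(x)v\big)\le\Lambda\,a_n(x;v),\tag{4.2}
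$$

$$
a_n(x;v)=\sum_{n_1+\dots+n_d=n}\ \prod_ja_{j,n_j}(x_j)\,v_j^{2n_j}.\tag{4.3}
$$

*In particular, $\Phi(x;v)=\sum_j\Phi_j(x_j;v_j)$.*

*Proof.* Differentiating (4.1) and its inverse gives $TW_n(x)=\bar W_n(\Gamma x)$, and

$$
T\partial_v^n\kappa(x)\equiv J(x)\,\partial^n_{D\Gamma(x)v}\bar\kappa(\Gamma x)\pmod{\bar W_n(\Gamma x)}.
$$

The factor $J(x)$ cancels in the ratio defining $a_n$. This proves (4.2).

For (4.3), let $U_{j,n}=W_{j,n+1}\ominus W_{j,n}$ in the $j$th factor. Then $W_n$ is the orthogonal sum of the spaces $\bigotimes_jU_{j,n_j}$ with $\sum_jn_j<n$. By Leibniz's rule,

$$
\frac{\partial_v^n\kappa}{n!}=\sum_{n_1+\dots+n_d=n}\ \bigotimes_j\frac{v_j^{n_j}\kappa_j^{(n_j)}}{n_j!}.
$$

Projecting off $W_n$ replaces each $\kappa_j^{(n_j)}$ by its component in $U_{j,n_j}$. The resulting summands are mutually orthogonal. ∎

The constant $\Lambda$ does not depend on $n$. This is what allows an asymptotic argument to absorb the unknown latent density.

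**Proposition 4.5.** *Suppose all factors of $R$ and $\bar R$ are imperfect, and every component of $\Gamma$ depends on at least two variables. Then each of the $2d$ factors satisfies $\delta_N\ge e^{-CN}$ for some $C$ and all $N\ge1$.*

*Proof.* We use one elementary fact twice. Suppose an invertible affine map sends an open box (a product of open intervals) onto an open box. If row $i$ of its matrix has at least two nonzero entries, then the $i$th side of the image is all of $\mathbb R$. Otherwise a facet with normal $e_i$ would pull back to a facet whose normal is not a coordinate vector.

By Lemma 4.3, $L=D\Gamma$ is analytic. Let $\Omega\subseteq Y$ be the dense open set on which every entry of $L$ that is not identically zero is nonzero.

**Step 1: the functions $\Phi_j$ are quadratic up to a bounded error.** Fix $x\in\Omega$ and suppress base points. By Lemma 4.4,

$$
\sum_i\bar\Phi_i\big((Lv)_i\big)=\sum_j\Phi_j(v_j)+O(1),\tag{4.4}
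$$

uniformly in $v$, and the two sides are finite for the same $v$. The interiors of the regions where $\Phi$ and $\bar\Phi$ are finite are boxes. The elementary fact shows that every $\bar\Phi_i$ is finite on $\mathbb R$, and hence so is every $\Phi_j$. These functions are therefore continuous.

Fix $i$ and choose $j\ne l$ with $L_{ij}L_{il}\ne0$. Apply three finite differences to (4.4), with arbitrary steps in the directions $e_j$, $e_l$ and $L^{-1}e_i$. The first two annihilate the sum on the right. The third annihilates every term on the left except the $i$th. So all third differences of $\bar\Phi_i$ are uniformly bounded.

Since $\bar\Phi_i$ is even and vanishes at $0$, its third difference at $-t$ with step $t$ equals $\bar\Phi_i(2t)-4\bar\Phi_i(t)$. Hence $4^{-k}\bar\Phi_i(2^kt)$ converges uniformly to a function at bounded distance from $\bar\Phi_i$. The limit is continuous, even and zero at $0$, and its third differences vanish. It is therefore $\bar\alpha_it^2$, and $\bar\alpha_i>0$ because $\bar\Phi_i$ is unbounded.

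Now (4.4) gives $\Phi_j(t)=\alpha_jt^2+O(1)$ with $\alpha_j>0$, and

$$
L^\top\operatorname{diag}(\bar\alpha)\,L=\operatorname{diag}(\alpha),\qquad\text{that is,}\qquad\alpha_j\,(L^{-1})_{ji}=\bar\alpha_i\,L_{ij}.\tag{4.5}
$$

By construction, $\alpha_j$ depends only on $x_j$, and $\bar\alpha_i$ only on $\Gamma_i(x)$.

**Step 2: $\Gamma$ is orthogonal in suitable coordinates.** By (4.5), the ratio $\alpha_j/\bar\alpha_i$ is analytic on $\Omega$ whenever $L_{ij}\not\equiv0$. Given $j$, choose such an $i$, and then $l\ne j$ with $L_{il}\not\equiv0$. Then $\alpha_j(x_j)/\alpha_l(x_l)$ is analytic. Varying $x_j$ alone shows that $\alpha_j$ is analytic. Hence each $\bar\alpha_i$ is analytic too.

Use the local coordinates $\int\sqrt{\alpha_j}$ and $\int\sqrt{\bar\alpha_i}$. In them, the Jacobian $O_{ij}=\sqrt{\bar\alpha_i/\alpha_j}\,L_{ij}$ is orthogonal. A smooth map with orthogonal Jacobian is locally affine, so $O$ is locally constant. By (4.5),

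$$
O_{ij}^2=L_{ij}(L^{-1})_{ji}.
$$

The right side is analytic on all of $Y$, so it is constant there. An entry of $L$ that is nonzero on $\Omega$ thus vanishes nowhere, and $\Omega=Y$.

The new coordinates are therefore global. Passing to them preserves analyticity, imperfection and every $\delta_N$. Now $\Gamma$ is affine, and the elementary fact, applied to $\Gamma$ itself, shows that $Y=\bar Y=\mathbb R^d$.

For an imperfect factor, $a_1$ is analytic and not identically zero, so its zeros are isolated. Choose a point at which $a_1>0$ for every factor of $R$, and at whose image $a_1>0$ for every factor of $\bar R$. Translate both points to the origin. Then $\Gamma x=Ox$ and $J=1$.

Every row of $O$ has at least two nonzero entries. Hence all nonzero entries have modulus in some interval $[\gamma_-,\gamma_+]\subset(0,1)$, and every column has at least two of them as well.

**Step 3: the feature maps are entire, with Gaussian growth.** Restrict (4.1) and its inverse to the coordinate axes. Each of the $2d$ scalar feature maps $\xi$ then satisfies an identity

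$$
\xi(z)=S\bigotimes_l\xi_l(\gamma_lz),\qquad\sum_l\gamma_l^2=1.\tag{4.6}
$$

Here $S$ is a bounded operator and the $\xi_l$ are among the same $2d$ maps. The $\gamma_l$ are the nonzero entries of a row or column of $O$.

If all $2d$ Taylor series at $0$ converge for $|z|<\rho$, then by (4.6) they converge for $|z|<\rho/\gamma_+$. So all the maps extend to entire functions.

Choose $b\ge0$ with $\|S\|\le e^b$ in every identity, and set $u(\rho)=b+\max_{\xi,\,|z|\le\rho}\log\|\xi(z)\|$. Each product in (4.6) has at least two factors, so

$$
u(\rho)\le\max\sum_lu(|\gamma_l|\rho),
$$

where the maximum is over the identities. Choose $C_1>0$ with $u(\rho)\le C_1\rho^2$ on $[\gamma_-,1]$. Induction on $k$ extends this bound to $[\gamma_-,\gamma_+^{-k}]$. Hence

$$
\|\xi(z)\|\le e^{C_1\rho^2}\qquad\text{for }|z|\le\rho,\ \rho\ge1.\tag{4.7}
$$

**Step 4: the coefficients $a_n$ cannot be small.** Let $\beta_n$ be the minimum of $n!\,a_n(0)$ over the $2d$ factors. Then $\beta_0=1$ and $\beta_1>0$. Lemma 4.4, applied along the coordinate axes, gives

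$$
\beta_n\ge\Lambda^{-1}\min\ \mathbb E\prod_l\beta_{n_l}.
$$

The minimum is over the identities (4.6), and $(n_l)$ is multinomial with $n$ trials and probabilities $\gamma_l^2$.

Put $D=\Lambda/(1-\gamma_+^2)\ge1$ and $\epsilon=\beta_1/D$. We claim that $\beta_n\ge D\epsilon^n$ for all $n\ge1$. This holds for $n=1$. For $n\ge2$, at least two of the $n_l$ are positive with probability at least $1-\gamma_+^2$. On this event, the induction hypothesis bounds the product below by $D^2\epsilon^n$. The claim follows. Thus every factor satisfies

$$
a_n(0)\ge\epsilon^n/n!\qquad(n\ge0).\tag{4.8}
$$

**Step 5: the approximation errors cannot be small.** Fix a factor, with feature map $\xi$ and operator $K$. For $\|h\|\le1$, put $G(z)=Kh(\sqrt N z)$. The primitive of $G$ vanishing at $0$ is bounded by $\|Kh\|_1\le1$ on $[-1,1]$. By (4.7), it is bounded by $3e^{9C_1N}$ on $|z|\le3$.

By the two-constants theorem (Ransford, 1995), there is an absolute $\omega\in(0,1)$ with the following property. A function holomorphic on $|z|<3$, bounded there by $M_1$ and on $[-1,1]$ by $M_0\le M_1$, is bounded by $M_0^\omega M_1^{1-\omega}$ on $|z|\le2$. Together with Cauchy's estimate, this gives

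$$
\sup_{|z|\le1}|G(z)|\le e^{C_2N}\|Kh\|_1^\omega.\tag{4.9}
$$

Let $\mathcal J:L^2(\mu)\to\mathbb R^{2N}$ send $h$ to the first $2N$ Taylor coefficients of $G$. By (4.9) and Parseval's identity, $\|\mathcal J\|\le e^{C_2N}$. Restricting to kernels of rank-$N$ approximations of $K$ shows that the $N$ smallest of its $2N$ singular values are at most $e^{C_2N}\delta_N^\omega$. Therefore

$$
\det(\mathcal J\mathcal J^*)\le e^{4C_2N^2}\delta_N^{2\omega N}.
$$

This is the Gram determinant of the vectors $N^{n/2}\xi^{(n)}(0)/n!$ with $n<2N$. Gram–Schmidt, (4.8) and $n!\le(2N)^n$ give

$$
\det(\mathcal J\mathcal J^*)=\prod_{n<2N}N^na_n(0)\|\xi(0)\|^2\ge\prod_{n<2N}(\epsilon/2)^n\|\xi(0)\|^2\ge e^{-C_3N^2}.
$$

Comparing the two bounds yields $\delta_N\ge e^{-CN}$. ∎

**Theorem 4.6 (Unique factorization).** *Every equivalence between two products of imperfect augmentations satisfying (A3) and (A4) is elementwise.*

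*Proof.* We use induction on $d$, the case $d=1$ being trivial. By Prop. 4.5 and (A4), some component has the form $\Gamma_i(x)=\gamma(x_j)$. The map $\gamma$ is onto and has nonvanishing derivative, so it is a diffeomorphism.

Freeze $x_j=\theta$. The remaining components form a diffeomorphism $\Gamma^\theta$, with $J=|\gamma'(\theta)|\,|\det D\Gamma^\theta|$. So $\Gamma^\theta$ is an equivalence between the remaining products, and it is elementwise by induction. Lemmas 4.1 and 4.2, applied to $(\Gamma^{\theta_0})^{-1}\circ\Gamma^\theta$, show that it does not depend on $\theta$. ∎

### 4.4 Identifiability of content and individual styles

**Theorem 4.7 (Identifiability).** *A model satisfying (A1)–(A4) is identifiable, among all models satisfying (A1) and (A2), if and only if at most one of its augmentations is perfect.*

*Proof.* Suppose that at most one augmentation is perfect. Take a competing model with the same pair law, and write $\hat f^{-1}\circ f(c,y)=(h_0(c,y),g_c(y))$.

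**Step 1: identify the content and remove the latent density.** The triple $(c,y,y')$ has density

$$
B_c(y,y')=\int p(c,s)\prod_mk_m(y_m\mid s_m)\,k_m(y_m'\mid s_m)\ \mu(ds).
$$

By (A2), $B_c\approx R$, with constants locally uniform in $c$. In particular, this density is positive on a neighborhood of the diagonal $y=y'$.

In the competing model, $h_0(c,y)=h_0(c,y')$ almost surely. By continuity, $h_0$ is locally constant in $y$, so $h_0=\psi_0(c)$. The same argument applies with the two models exchanged. Hence $\psi_0$ and each $g_c:Y\to\hat Y$ are diffeomorphisms.

A change of variables gives $B_c=|\det D\psi_0(c)|\,g_c^*\hat B_{\psi_0(c)}$ almost everywhere. Both sides are continuous in $(y,y')$. So for almost every $c$,

$$
g_c^*\hat R\approx R.\tag{4.10}
$$

The constants are locally uniform and $g_c^*\hat R$ is continuous in $c$, so (4.10) holds for every $c$.

**Step 2: split the styles when all augmentations are imperfect.** Let $g$ be any equivalence from $R$ to a product $\hat R=\bigotimes_j\hat R_j$, and fix $j$. Define $r(y,y')$ by requiring that $g(r(y,y'))$ take its $j$th block from $g(y)$ and its other blocks from $g(y')$.

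Exchanging the $j$th blocks of two points preserves $\hat R\otimes\hat R$. Conjugating by $g\times g$ shows that

$$
\Sigma(y,y')=\big(r(y,y'),\,r(y',y)\big)
$$

is an involutive self-equivalence of $R\otimes R$. This statement involves only the true augmentations, so Thm. 4.6 applies and $\Sigma$ is elementwise.

Since $r(y,y)=y$, there is a set $I_j$ such that

$$
r_m(y,y')=y_m\ \ (m\in I_j),\qquad r_m(y,y')=y'_m\ \ (m\notin I_j).\tag{4.11}
$$

Thus $g_j(y)=g_j(r(y,y'))$ depends only on $y_{I_j}$.

On the diagonal, the derivative of $r$ in its first argument is $Q_j=(Dg)^{-1}\hat P_j\,Dg$, where $\hat P_j$ projects onto the $j$th block. By (4.11), $Q_j$ is the coordinate projection onto $I_j$. The $Q_j$ are nonzero and sum to the identity, so the $I_j$ form a partition. As $g$ is a diffeomorphism, so is each factor $g_j$.

**Step 3: allow one perfect augmentation.** Suppose the first augmentation is perfect. It suffices to prove (4.11) again. Write $y=(t,z)$ with $t=y_1$.

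By Lemma 4.3, the $(z,z')$-components of $\Sigma$ do not depend on $(t,t')$, so they define an involution $\Sigma_0$. Integrating out $(t,t')$ shows that $\Sigma_0$ is a self-equivalence of the remaining factors. By Thm. 4.6, (4.11) holds for $m\ge2$.

It also follows that $e_1$ is an eigenvector of the projection $Q_j$. Its eigenvalue is $0$ or $1$, and is constant by continuity. Exchanging the roles of block $j$ and its complement if necessary, assume $Q_je_1=e_1$. Then the complementary blocks of $g$ do not depend on $t$, so $r(y,y')$ does not depend on $t'$.

Consequently, for fixed $(z,z')$, the map $\Sigma$ acts on $(t,t')$ as an elementwise self-equivalence of $R_1\otimes R_1$. This action is the identity when $z=z'$. By Lemmas 4.1 and 4.2 it is always the identity, which proves (4.11).

**Step 4: remove the dependence on content.** Fix $c_0$. By (4.10), the maps $G^c=g_{c_0}^{-1}\circ g_c$ form a smooth family of self-equivalences of $R$. Steps 2 and 3, with $\hat R=R$, show that they are elementwise. By Lemmas 4.1 and 4.2, they all equal the identity. So $g_c=g_{c_0}$, and the model is identifiable.

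**Step 5: the converse.** Suppose augmentations $1$ and $2$ are perfect. In each view, $(y_1,y_2)$ then has density $q_1\otimes q_2$ and is independent of everything else. Map both coordinates to standard Gaussians through their distribution functions, rotate by $\pi/4$, and map back. This diffeomorphism preserves $q_1\otimes q_2$ and is not elementwise. Composing $f$ with it gives a model with $M$ styles and the same pair law. ∎

**Corollary 4.8 (Minimizers of the loss).** *Suppose a model with scalar styles is identifiable and $I(y;y'\mid c)<\infty$. Then (3.1) attains its minimum. Every global minimizer satisfies*

$$
\phi_0(f(c,y))=\psi_0(c),\qquad\phi_m(f(c,y))=\psi_m(y_{\pi(m)}),
$$

*for a permutation $\pi$ and diffeomorphisms $\psi_0,\dots,\psi_M$.*

*Proof.* As in Step 1, invariance gives $\phi_0\circ f=\psi_0(c)$. The dimensions agree, so $\psi_0$ is a surjective local diffeomorphism. It is injective because $\psi_0^{-1}(\hat c)\times Y$ is diffeomorphic to the connected set $\hat Y$.

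Let $B_\phi$ be the conditional density of the pair of style embeddings given $\phi_0$. Invariance of mutual information gives

$$
\mathcal L=\mathbb E\,\mathrm{KL}(B_\phi\,\|\,\hat B)-I(y;y'\mid c).
$$

The true encoder and head make the first term zero. Any minimizer therefore defines a model with $M$ styles and the true pair law. ∎

**Corollary 4.9 (Structured pairs).** *Suppose a model with scalar styles satisfies (A1), (A2) and (A4). Any model that matches all $M+1$ pair laws of Section 2 recovers $c$ and each $y_m$ up to separate diffeomorphisms. Neither analyticity nor imperfection is needed.*

*Proof.* Apply the support argument of Step 1 to the pairs that share $y_m$. It shows that the $m$th block of $g_c$ depends only on $y_m$. Now use (4.10) and Lemmas 4.1 and 4.2 as in Step 4. ∎

**Discussion of Thm. 4.7.** The negative results for imperfect interventions (Brehmer et al., 2022; Squires et al., 2023) allow the intervened mechanism to depend on the parents. An augmentation applies the same kernel whatever the content, and Step 4 exploits this.

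Eastwood et al. hypothesized that under dependence their objective recovers the exogenous variables $u_m$ in $s_m=f_m(c,u_m)$ instead of the styles. With the different objective (3.1), the styles themselves are recovered. If $u_m$ is a continuous scalar variable and $f_m$ is strictly increasing in it, then $u_m$ is recovered too. On unaugmented data, the conditional rank of $\phi_m$ given $\phi_0$ is the rank of $u_{\pi(m)}$, up to reflection.

Assumption (A2) is a real restriction. It requires each style to have the same range, and comparable tails, for all values of the other latents. Our assumptions and those of Eastwood et al. are not nested.

## 5 Examples and Counterexamples

### 5.1 Gaussian jitter: Making an arbitrary augmentation admissible

Let $u\in\mathbb R$ have any conditional law given $s$, and let $y=u+\varepsilon$ with independent noise of density $\nu$. Suppose $\nu$ extends to an entire function that is bounded on horizontal strips. Then the feature map is analytic. Taylor's formula in $L^1$ gives

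$$
\Big\|\nu(\cdot-u)-\sum_{n<N}\frac{(-u)^n}{n!}\nu^{(n)}\Big\|_1\le\frac{|u|^N}{N!}\|\nu^{(N)}\|_1.
$$

Multiply by $h(s)$, average with $s\sim\mu$, and apply Cauchy–Schwarz. This yields

$$
\delta_N\le(\mathbb Eu^{2N})^{1/2}\,\|\nu^{(N)}\|_1/N!.\tag{5.1}
$$

**Proposition 5.1.** *Let $\varepsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. Suppose $\mathbb Ee^{\lambda u^2}<\infty$ for every $\lambda$, as holds when $u$ is bounded. Then the augmentation satisfies (A3) and (A4). It is perfect if and only if $u$ is independent of $s$.*

*Proof.* Orthogonality of the Hermite polynomials gives $\|\nu^{(N)}\|_1\le\sigma^{-N}\sqrt{N!}$. Also $\mathbb Eu^{2N}\le N!\,\lambda^{-N}\mathbb Ee^{\lambda u^2}$. By (5.1), $\limsup_N\delta_N^{1/N}\le(\lambda\sigma^2)^{-1/2}$ for every $\lambda>0$. The last claim holds because Gaussian convolution is injective. ∎

The base augmentation may be nonlinear, discontinuous, clipped or non-invertible.

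> **Example 1.1 (continued).** Let log-brightness and log-scale range over a compact rectangle, with any positive continuous joint density with the content. Apply any bounded imperfect augmentation to each, and add a small Gaussian jitter. In the model of Section 3, ordinary pairs then identify content, brightness and zoom separately.

Analytic kernels of finite rank also satisfy (A4). So do kernels on a bounded interval whose feature map is entire, as one sees by truncating the Taylor series.

### 5.2 Exponential decay: Failure at every rate

**Proposition 5.2 (Sharpness).** *For every $\theta>0$, there are two non-identifiable models that satisfy (A1)–(A3), have no perfect augmentation, and have $\delta_N\le\theta^N$ for all $N\ge1$. In the first, two styles can be mixed. In the second, content can leak into style, even given the structured pairs of Section 2.*

*Proof.* In both models, $c\sim\mathcal N(0,1)$ is independent of $s$, and $y=s+\varepsilon$.

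For the first, take $M=2$, $s\sim\mathcal N(0,\tau^2I_2)$ and $\varepsilon\sim\mathcal N(0,I_2)$. Then (5.1) gives $\delta_N\le(\sqrt2\,\tau)^N$. Every rotation of the style plane preserves the pair law.

For the second, take $M=1$ and

$$
\mu(ds)=\tfrac\lambda2e^{-\lambda|s|}\,ds,\qquad\nu(t)=\frac{1-\cos t}{\pi t^2}.
$$

The Fourier transform of $\nu$ is supported in $[-1,1]$, so Bernstein's inequality gives $\|\nu^{(N)}\|_1\le1$. By (5.1), $\delta_N\le(2/\lambda)^N$.

Put $\hat s=s+c$ and $\hat f(c,y)=f(c,y-c)$, and keep the same augmentation. The density of $\hat s$ given $c$, relative to $\mu$, lies between $e^{-\lambda|c|}$ and $e^{\lambda|c|}$. So this is a model, and it generates the same views. Its style coordinate is $y+c$.

Finally, choose $\tau$ small and $\lambda$ large. ∎

The restriction to scalar styles cannot simply be dropped either. On the unit disc with uniform $\mu$, the kernel $k(y\mid s)=(1+\langle y,s\rangle)/\pi$ is analytic, imperfect and of rank three. Rotating $s$ and $y$ by a content-dependent angle gives a different model with the same pair law.

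### 5.3 Uniform jitter: Identifiability without analyticity

Augmentation parameters are often drawn uniformly from an interval. Call a scalar augmentation **banded** if $\mu$ is uniform on $[0,1]$ and

$$
k(y\mid s)=w(y,s)\,\mathbf 1\{a(s)<y<b(s)\},\qquad Y=(a(0),b(1)).
$$

Here $a<b$ are $C^1$ with positive derivatives, $b(0)<a(1)$, and $w$ is positive and $C^1$ on the closed band. An example is additive noise uniform on $[-\epsilon,\epsilon]$ with $\epsilon<1/2$.

**Theorem 5.3.** *A model satisfying (A1) and (A2) whose augmentations are all banded is identifiable.*

The proof is in Appendix A.

## 6 Related Work

| Work | Data | Dependent latents | Main restriction |
|---|---|---|---|
| Gresele et al. (2019) | Two noisy views | No | Sufficiently distinct views |
| Eastwood et al. (2023) | $M+1$ pair laws | Not after augmentation | Scalar styles |
| Timilsina et al. (2026) | Several domains | Yes | Orthogonal content and style Jacobians |
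| Smith (2026) | Grouped views, recorded strengths | Yes | Conditionally Gaussian competitors |
| Thm. 4.7 | One pair law | Yes, within (A2) | Scalar styles; analytic, fast-decaying true kernels |

**Self-supervised learning.** Xiao et al. (2021) and Eastwood et al. (2023) retain style through shared augmentation parameters. Our generative model and our question come from the latter. The content argument in Step 1 follows von Kügelgen et al. (2021). Lyu et al. (2022) recover the style block under independence, and Yao et al. (2024) identify blocks shared by subsets of views. Zimmermann et al. (2021) and Matthes et al. (2023) prescribe the form of the conditional law of one view given the other. Gilligan-Lee et al. (2026) bound what aligned embeddings can retain about factors that augmentations change. Positive-pair kernels were studied by HaoChen et al. (2021), Johnson et al. (2023) and Zhai et al. (2024), with a view to downstream prediction.

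**Identifiability in disentangled and causal representation learning.** Hyvärinen and Morioka (2017) identify independent components from pairs, with Gaussian-like exceptions. Ahuja et al. (2022) showed that symmetries of a mechanism are the source of ambiguity in representations learned from it. Our notion of rigidity builds on this idea. Assumption (A2) is a quantitative form of the independent-support condition of Wang and Jordan (2021).

**Repeated measurements.** Kotlarski (1967) and Capitao-Miniconi et al. (2024) recover a signal's distribution from two additive measurements in known coordinates. Hu and Schennach (2008) treat non-additive errors using three conditionally independent observations. Here the coordinates themselves are unknown. We recover them without claiming to identify the kernels $k_m$.

**Mathematical sources.** The $a_n$ are versions of Bergman's (1950) minimum integrals and of higher fundamental forms (Griffiths and Harris, 1979). Step 1 of Prop. 4.5 combines the finite differences of the Darmois–Skitovich theorem (Darmois, 1953; Skitovich, 1953) with Hyers' (1941) rescaling argument. Encoding a product structure by the exchange map $r$ is a device from universal algebra (Chang et al., 1964). To our knowledge, Thm. 4.6 and its connection to spectral decay are new.

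## 7 Conclusion

Under (A1) and (A2), ordinary positive pairs identify dependent scalar styles whenever the augmentations are analytic, their spectra decay faster than exponentially, and at most one of them is perfect. No exponential rate suffices. Within this class, neither independence nor shared augmentation parameters are needed.

The proof uses derivatives of all orders, and it gives no finite-sample rate or optimization guarantee. Shared parameters may well make estimation much easier. Quantifying that advantage, and finding the right condition for vector-valued styles, remain open.

## References

- Ahuja, K., Hartford, J., and Bengio, Y. (2022). Properties from mechanisms: An equivariance perspective on identifiable representation learning. *ICLR*.
- Bergman, S. (1950). *The Kernel Function and Conformal Mapping*. AMS.
- Bochnak, J. (1970). Analytic functions in Banach spaces. *Studia Math.*, 35.
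- Brehmer, J., de Haan, P., Lippe, P., and Cohen, T. (2022). Weakly supervised causal representation learning. *NeurIPS*.
- Capitao-Miniconi, J., Gassiat, E., and Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.
- Chang, C. C., Jónsson, B., and Tarski, A. (1964). Refinement properties for relational structures. *Fund. Math.*, 55.
- Chen, T., Kornblith, S., Norouzi, M., and Hinton, G. (2020). A simple framework for contrastive learning of visual representations. *ICML*.
- Darmois, G. (1953). Analyse générale des liaisons stochastiques. *Rev. Inst. Int. Stat.*, 21.
- Eastwood, C., von Kügelgen, J., Ericsson, L., Bouchacourt, D., Vincent, P., Schölkopf, B., and Ibrahim, M. (2023). Self-supervised disentanglement by leveraging structure in data augmentations. arXiv:2311.08815.
- Gilligan-Lee, C. M., Zjawin, B., and Sainz, A. B. (2026). Beyond content and style: Partially preserved factors in self-supervised learning from augmentations. arXiv:2612.34922.
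- Gresele, L., Rubenstein, P. K., Mehrjou, A., Locatello, F., and Schölkopf, B. (2019). The incomplete Rosetta Stone problem: Identifiability results for multi-view nonlinear ICA. *UAI*.
- Griffiths, P. and Harris, J. (1979). Algebraic geometry and local differential geometry. *Ann. Sci. ÉNS*, 12.
- HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
- Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76.
- Hyers, D. H. (1941). On the stability of the linear functional equation. *PNAS*, 27.
- Hyvärinen, A. and Morioka, H. (2017). Nonlinear ICA of temporally dependent stationary sources. *AISTATS*.
- Johnson, D. D., El Hanchi, A., and Maddison, C. J. (2023). Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*.
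- Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.*, 20.
- Lyu, Q., Fu, X., Wang, W., and Lu, S. (2022). Understanding latent correlation-based multiview learning and self-supervision: An identifiability perspective. *ICLR*.
- Matthes, S., Han, Z., and Shen, H. (2023). Towards a unified framework of contrastive learning for disentangled representations. *NeurIPS*.
- Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- Siciak, J. (1970). A characterization of analytic functions of $n$ real variables. *Studia Math.*, 35.
- Skitovich, V. P. (1953). On a property of the normal distribution. *Dokl. Akad. Nauk SSSR*, 89.
- Smith, D. H. (2026). Variance fingerprints: Component-wise identification of content factors by augmentation design. arXiv:2610.14260.
- Squires, C., Seigal, A., Bhate, S., and Uhler, C. (2023). Linear causal disentanglement via interventions. *ICML*.
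- Timilsina, S., Nguyen, H.-S., Shrestha, S., and Fu, X. (2026). Content-style identification via differential independence. arXiv:2605.17827.
- von Kügelgen, J., Sharma, Y., Gresele, L., Brendel, W., Schölkopf, B., Besserve, M., and Locatello, F. (2021). Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*.
- Wang, Y. and Jordan, M. I. (2021). Desiderata for representation learning: A causal perspective. arXiv:2109.03795.
- Xiao, T., Wang, X., Efros, A. A., and Darrell, T. (2021). What should not be contrastive in contrastive learning. *ICLR*.
- Yao, D., et al. (2024). Multi-view causal representation learning with partial observability. *ICLR*.
- Zhai, R., Liu, B., Risteski, A., Kolter, Z., and Ravikumar, P. (2024). Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. *ICLR*.
- Zimmermann, R. S., Sharma, Y., Schneider, S., Bethge, M., and Brendel, W. (2021). Contrastive learning inverts the data generating process. *ICML*.

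## Appendix A: Proof of Theorem 5.3

Steps 1, 2 and 4 of Thm. 4.7 use (A3) and (A4) only through two facts: self-equivalences of $R\otimes R$ are elementwise, and each factor is rigid. We verify both for banded augmentations.

For one factor, let $N(y)=\{y':R(y,y')>0\}$ and $\beta=b\circ a^{-1}$. The set $N(y)$ is an open interval containing $y$. Its right endpoint is $\beta(y)$ if $y<a(1)$, and its left endpoint is $\beta^{-1}(y)$ if $y>b(0)$. Since $b(0)<a(1)$, every point of $Y$ is an endpoint of some $N(y)$.

**Step 1: self-equivalences of products are elementwise.** For a product, $N(x)$ is a box. The pointwise inequalities in $\approx$ give $\Gamma(N(x))=N(\Gamma x)$.

Fix a point $z$ and an index $j$. Choose $x$ with $x_l=z_l$ for $l\ne j$, and with $z_j$ an endpoint of $N(x_j)$. Near $z$, the set $N(x)$ is a half-space with normal $e_j$. The box $N(\Gamma x)$ therefore has smooth boundary at $\Gamma z$, so $\Gamma z$ lies on exactly one facet. Hence some row of $D\Gamma(z)$ is a multiple of $e_j^\top$.

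This holds for every $j$, so $D\Gamma(z)$ has exactly one nonzero entry in each row and column. The pattern is constant by continuity, and $\Gamma$ is elementwise.

**Step 2: a support property.** We claim that if $Kh$ vanishes to the right of $b(\epsilon)$, then $h=0$ almost everywhere on $(\epsilon,1)$.

Otherwise, let $s^*>\epsilon$ be the top of the essential support of $h$. For $t$ slightly below $s^*$,

$$
0=Kh(b(t))=\int_t^{s^*}w(b(t),s)\,h(s)\,ds.
$$

Differentiating in $t$ gives $|h(t)|\le C\int_t^{s^*}|h|$ almost everywhere. By Grönwall's inequality, $h$ vanishes just below $s^*$, which is a contradiction.

**Step 3: rigidity.** Let $\gamma$ be an increasing self-equivalence. After replacing it by its inverse if necessary, $\gamma(b(\epsilon))\ge b(\epsilon)$ along a sequence $\epsilon\to0$.

Put $h_\epsilon=\epsilon^{-1}\mathbf 1_{[0,\epsilon]}$ and $\bar h_\epsilon=T^*h_\epsilon$, with $T$ as in Lemma 4.1. Then $K\bar h_\epsilon=\gamma'\,(Kh_\epsilon\circ\gamma)$ is a probability density that vanishes to the right of $b(\epsilon)$. By Step 2, $\bar h_\epsilon$ is supported in $[0,\epsilon]$. Moreover,

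$$
\int\bar h_\epsilon=1,\qquad\|\bar h_\epsilon\|_1\le\sqrt\epsilon\,\|\bar h_\epsilon\|_2\le\|T\|.
$$

The map $s\mapsto k(\cdot\mid s)$ is continuous in $L^1$, so both $Kh_\epsilon$ and $K\bar h_\epsilon$ converge to $k(\cdot\mid0)$. Thus $\gamma$ preserves the distribution function of $k(\cdot\mid0)$. It therefore fixes $(a(0),b(0)]$ pointwise.

If $\gamma$ fixes a point $y<a(1)$, it preserves $N(y)$ and so fixes $\beta(y)$. Since $\beta(y)-y\ge\min(b-a)>0$, every point of $Y$ is reached from $(a(0),b(0)]$ by finitely many applications of $\beta$. Hence $\gamma$ is the identity. ∎
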